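# How Much Can Partial Incentives Save in Social Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the threshold model of influence diffusion, a vertex $v$ becomes active once $t(v)$ of its $d(v)$ neighbors are active. To activate a whole network one can either buy vertices outright, paying $t(v)$ for $v$, or offer partial incentives that lower the thresholds at unit price. Cordasco, Gargano, Rescigno and Vaccaro bounded the two optimal costs $W$ and $P$ from above. Using specially chosen thresholds, they also showed that $W/P$ can be linear in the number $n$ of vertices.

We determine how large $W/P$ can be under the proportional thresholds $t(v)=\lceil\alpha d(v)\rceil$. The maximum is $\Theta(n)$ for fixed $\alpha<1/2$, it is $\Theta(n^{1/3})$ for $\alpha=1/2$, and it is $\Theta(\min\{n^{1/4},(2\alpha-1)^{-1/2}\})$ for $\alpha>1/2$. For fixed $1/2<\alpha<1$ and average degree tending to infinity, the best possible constant is
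$$\frac{2\alpha}{2\sqrt{\alpha(2\alpha-1)}-(2\alpha-1)}.$$

For arbitrary thresholds, we then ask how far their bound on $P$ can be lowered by a sum over the edges whose terms depend only on the degrees and thresholds of the two endpoints. The answer is $\sum_{uv\in E}\frac{t(u)t(v)}{d(u)d(v)}$, exactly for triangle-free graphs and up to an additive $n/8$ for all graphs.

**Keywords:** Social Networks; Target Set Selection; Partial Incentives; Majority Thresholds

## 1 Introduction

People are more willing to adopt a product when enough of their acquaintances use it. A company that wishes to exploit this can give the product away to a few individuals, or it can spread the same money over discounts. A gift is a full discount, so the second policy is never more expensive than the first. We study how much cheaper it can be, and how small a budget can be guaranteed for it. We begin by fixing the model, recalling what is known, and stating the results.

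### 1.1 The Model

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, $m$ edges and no isolated vertices. Each vertex $v$ has degree $d(v)$ and an integer threshold $1\le t(v)\le d(v)$. We write $\kappa(v)=d(v)-t(v)$ and $x^+=\max\{x,0\}$.

Suppose that the vertices of $S\subseteq V$ are active at the start. In each round, every vertex $v$ with at least $t(v)$ active neighbors becomes active, and stays so. If all of $V$ is eventually active, $S$ is a *target set*. Given costs $c:V\to\mathbb N$, the first problem of [4] is the following.

> **Weighted Target Set Selection (WTSS).**
> **Instance:** $G$, $t$ and $c$.
> **Problem:** Minimize $\sum_{v\in S}c(v)$ over all target sets $S$.

A vector $\mathbf s$ of nonnegative integers is a *target vector* if the process with thresholds $t(v)-s(v)$, started from the empty set, activates all of $V$.

> **Targeting with Partial Incentives (TPI).**
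> **Instance:** $G$ and $t$.
> **Problem:** Minimize $\sum_{v\in V}s(v)$ over all target vectors $\mathbf s$.

We denote by $P$ the optimum of TPI, and by $W$ the optimum of WTSS with $c=t$. The support of a target vector is a target set, so
$$1\le P\le W\le P\cdot\max_v t(v).\tag{1}$$

For $0<\alpha\le1$, the thresholds are *$\alpha$-proportional* if $t(v)=\lceil\alpha d(v)\rceil$ for every $v$. Let $R(n,\alpha)$ be the largest value of $W/P$ over graphs with at most $n$ vertices and $\alpha$-proportional thresholds.

### 1.2 Related Works

The algorithmic study of influence goes back to Kempe, Kleinberg and Tardos [9], and Chen [2] proved that minimum target sets are hard to approximate. Demaine et al. [5] introduced partial incentives for maximizing influence under a budget.

Cordasco, Gargano, Rescigno and Vaccaro [4] gave algorithms for WTSS and TPI whose solutions cost at most
$$\sum_{v\in V}\frac{c(v)t(v)}{d(v)+1}\qquad\text{and}\qquad B=\sum_{v\in V}\frac{t(v)(t(v)+1)}{2(d(v)+1)},\tag{2}$$
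respectively. They exhibited a clique with thresholds $1$ and $n-1$ on which $W/P=(n-1)/2$. They also compared the two policies experimentally, under proportional thresholds among others.

Ehard and Rautenbach [6] characterized the instances that attain the bounds (2). They suggested looking for improvements based on connectivity, triangle-freeness or local irregularity. In [7] they studied TPI on special graph classes.

Feige and Kogan [8] gave approximation algorithms for TPI when $t(v)\ge d(v)/2$. We use their observation that a cheap solution then forces small cutwidth. We also use the description of TPI by vertex orderings, and the effect of reversing an ordering; see Como, Durand and Fagnani [3]. The special role of $\alpha=1/2$, and of cohesive groups as obstacles to diffusion, goes back to Morris [10]. Our rounding procedure is related to the random-ordering arguments of [1, 6].

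For proportional thresholds, the only earlier bounds on $W/P$ known to us are (1) and what follows from (2) and the counting bound $P\ge\sum_v t(v)-m$. The first gives $O(n)$. For $\alpha>1/2$, the second gives $2\alpha^2/(2\alpha-1)+o(1)$ as the average degree grows.

### 1.3 Our Results

Section 2 gives a procedure that turns partial incentives into a target set, and hence bounds $P$ from below in terms of $W$. Section 3 constructs regular graphs on which these bounds are asymptotically tight. Section 4 proves the following.

1. The largest possible saving changes abruptly at $\alpha=1/2$:
$$R(n,\alpha)=\begin{cases}\Theta(n)&\text{for fixed }0<\alpha<1/2,\\ \Theta(n^{1/3})&\text{for }\alpha=1/2,\\ \Theta\big(\min\{n^{1/4},(2\alpha-1)^{-1/2}\}\big)&\text{for }1/2<\alpha\le1.\end{cases}$$
In the last two lines the constants are absolute, and the upper bounds need only $t(v)\ge\alpha d(v)$.

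2. For fixed $0<\alpha<1$ and average degree tending to infinity, we obtain a sharp lower bound on $P/m$ in terms of $W/m$. For $1/2<\alpha<1$ it yields $W/P\le g(\alpha)+o(1)$, where the constant
$$g(\alpha)=\frac{2\alpha}{2\sqrt{\alpha(2\alpha-1)}-(2\alpha-1)}$$
is best possible. For the values $\alpha=0.6,\,0.7,\,0.8,\,0.9$ used in [4], it is about $2.435,\ 2.127,\ 2.037,\ 2.007$.

We do not determine the leading constants in item 1.

Section 5 treats the bounds (2) for arbitrary thresholds. Put
$$\Pi=\sum_{uv\in E}\frac{t(u)t(v)}{d(u)d(v)}.$$

3. A polynomial time algorithm finds a target vector of cost at most $\min\{B,\Pi+n/8\}$, and at most $\Pi$ if $G$ is triangle-free. For TPI, this gives improvements in the last two directions suggested in [6].

4. No valid bound that is a sum over the edges, with terms depending only on the degrees and thresholds of the endpoints, can have any term smaller than the corresponding term of $\Pi$.

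We also show that the WTSS bound in (2) cannot be lowered by terms that depend only on the ratios $c(v)t(v)/(d(v)(d(v)+1))$ at the two endpoints.

## 2 From Partial Incentives to Target Sets

Given an ordering of $V$, let $b(v)$ and $f(v)$ be the numbers of earlier and later neighbors of $v$. The *cost* of the ordering is
$$\sum_v(t(v)-b(v))^+=\sum_v(f(v)-\kappa(v))^+.$$
The following facts are standard; compare [3, 6].

**Proposition 1.**

1. *$P$ is the minimum cost of an ordering. In particular, $P\le m$.*
2. *$S$ is a target set if and only if, in some ordering, each $v\notin S$ has at most $\kappa(v)$ later neighbors outside $S$.*
3. *An optimal ordering satisfies $P=\sum_v(t(v)-d(v)/2)+\sum_v(b(v)-t(v))^+$.*

**Proof.** Sort the vertices by their round of activation. For a target vector this gives $s(v)\ge(t(v)-b(v))^+$. For a target set it gives $f(v)\le\kappa(v)$ whenever $v\notin S$. The converse statements follow by induction along the ordering. Part 3 follows from $x^+=x+(-x)^+$ and $\sum_vb(v)=m$. ∎

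The procedure below takes a random sample of the vertices and adds every vertex that still has too many later neighbors outside the sample. The sampling rate is itself random. Its distribution is chosen so that the probability of selecting $v$ can be charged linearly to the excess of later neighbors of $v$.

> **Algorithm 1: Round$(U,y,z)$**
>
> **Input:** An ordering of $V$, a set $U\subseteq V$, and reals $1\le y<z$.
> **Output:** A set $S\subseteq U$.
>
> 1. Draw $Z$ from $[y,z]$ with density $2\xi/(z^2-y^2)$ at $\xi$.
> 2. Independently for each $v\in U$, let $Y_v$ be the reciprocal of a uniform number in $(0,1)$.
> 3. For each $v\in U$, let $M_v$ be the $(\kappa(v)+1)$-th largest value of $Y_u$ over the later neighbors $u\in U$ of $v$. If there are at most $\kappa(v)$ such neighbors, put $M_v=1$.
> 4. Return $S=U\setminus\{v:M_v\le Z<Y_v\}$.

**Lemma 1.** *Each $v\in U\setminus S$ has at most $\kappa(v)$ later neighbors in $U\setminus S$. For each $v\in U$ with $\kappa(v)\ge2$,*
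$$\Pr[v\in S]\le1-\frac2{y+z}+\frac{2}{(z^2-y^2)\,\kappa(v)}\left((f(v)-y\kappa(v))^++\frac{d(v)}{\sqrt{\kappa(v)-1}}\right).\tag{3}$$
*If $y=1$, then (3) holds for every $v\in U$ with $\kappa(v)\ge1$, with the term $d(v)/\sqrt{\kappa(v)-1}$ omitted.*

**Proof.** Every $u\in U\setminus S$ has $Y_u>Z$. If $M_v\le Z$, at most $\kappa(v)$ later neighbors of $v$ in $U$ have this property. This proves the first claim.

The variables $M_v,Y_v,Z$ are independent, and $\Pr[Y_v>\xi]=1/\xi$ for $\xi\ge1$. Hence
$$\Pr[v\notin S\mid M_v]=\int_y^z\frac{2\cdot\mathbf 1[\xi\ge M_v]}{z^2-y^2}\,d\xi\ \ge\ \frac2{y+z}-\frac{2(M_v-y)^+}{z^2-y^2}.$$
It remains to bound $\mathbb E(M_v-y)^+$. Write $\kappa=\kappa(v)$, and let $h\le f(v)$ be the number of later neighbors of $v$ in $U$. If $h\le\kappa$, the expectation is $0$.

Otherwise $1/M_v$ is the $(\kappa+1)$-th smallest of $h$ uniform numbers, so it has distribution $\mathrm{Beta}(\kappa+1,h-\kappa)$. Therefore
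$$\mathbb EM_v=\frac h\kappa\quad(\kappa\ge1),\qquad \operatorname{Var}M_v=\frac{h(h-1)}{\kappa(\kappa-1)}-\frac{h^2}{\kappa^2}=\frac{h(h-\kappa)}{\kappa^2(\kappa-1)}\quad(\kappa\ge2).$$
Now (3) follows from $\mathbb E(M_v-y)^+\le(\mathbb EM_v-y)^++\sqrt{\operatorname{Var}M_v}$. If $y=1$, then $M_v\ge1$ gives $\mathbb E(M_v-1)^+=(h-\kappa)/\kappa$ exactly. ∎

## 3 Necklaces of Cliques

We next build graphs in which every clique of a long cyclic chain must contain vertices of the target set. The edges between consecutive cliques are arranged so that, in the natural ordering, most vertices receive just the influence they need when the threshold is half the degree and the cliques are only slightly larger than that.

Let $0\le k<r$ and $N\ge3$ be integers, and put $L=r+k+1$. The *necklace* $H(r,k,N)$ has vertices $(i,j)$ with $i\in\mathbb Z_N$ and $0\le j<L$. Its edges are as follows.

- The vertices with the same $i$ form a clique, called a *block*.
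- For $j,h\ge0$, the vertex $(i,j)$ is adjacent to $(i-1,L-1-h)$ whenever $k\le j+h\le r-1$.

**Example 1.** In $H(2,1,N)$ the blocks are copies of $K_4$. The vertex $(i,0)$ is joined to $(i-1,2)$, and $(i,1)$ is joined to $(i-1,3)$. Give every vertex threshold $2$. Each vertex has only one neighbor outside its block, so a target set meets every block and $W\ge2N$. However, once a block is active, one unit of incentive on the first vertex of the next block activates that block too. Thus $P\le N+2$.

**Lemma 2.** *The graph $H(r,k,N)$ is connected and $2r$-regular. If all thresholds equal $r+e$, where $|e|\le k$, then*
$$W\ge N(r+e)(k+e),\qquad P\le N\left[\binom{k+e+1}2+(r-k)e^+\right]+r^2.$$

**Proof.** The vertex $(i,j)$ has $\beta(j)=(r-j)^+-(k-j)^+$ neighbors in the previous block, and $\beta(L-1-j)=(j-k)^+-(j-r)^+$ in the next. These numbers add up to $r-k$. With the $r+k$ neighbors inside the block, the degree is $2r$. The graph is connected because $\beta(0)>0$.

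Let $S$ be a target set, with an ordering as in Proposition 1(2). In any block, the first vertex outside $S$ is adjacent to all the others outside $S$. Since $\kappa=r-e$, the block has at most $r-e+1$ vertices outside $S$. It therefore has at least $k+e$ vertices in $S$, which gives the bound on $W$.

To bound $P$, order the vertices lexicographically. For $i\ne0$, the vertex $(i,j)$ has at least
$$j+\beta(j)=r+(j-r)^+-(k-j)^+$$
earlier neighbors. As $j$ varies, this expression takes each of the values $r-k,\dots,r+k$ once, and takes the value $r$ another $r-k$ times. So the block costs at most
$$\sum_{x=-k}^k(e-x)^++(r-k)e^+=\binom{k+e+1}2+(r-k)e^+.$$
Block $0$ receives no influence from its predecessor. This adds at most $\sum_j\beta(j)\le r^2$. ∎

## 4 Proportional Thresholds

### 4.1 Large average degree

Fix $0<\alpha<1$ and put $\gamma=\max\{\alpha,1-\alpha\}$. For $\gamma<\rho\le1$ define
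$$p_\rho=(2\alpha-1)^++\frac{(\rho-\gamma)^2}{\rho},\qquad w_\rho=2\alpha\left(1-\frac{1-\alpha}{\rho}\right),\qquad\lambda_\rho=\frac{2\alpha(1-\alpha)}{\rho^2-\gamma^2}.$$
As $\rho\to\gamma$, the value $p_\rho m$ tends to the counting bound $(2\alpha-1)^+m$. At $\rho=1$, the values $w_1m=2\alpha^2m$ and $p_1m=\alpha^2m$ agree, up to $O(n)$, with the two bounds (2) for $c=t$. The next theorem gives the trade-off between these extremes.

**Theorem 1.** *Fix $\alpha$ and $\rho$ as above. Every graph with $\alpha$-proportional thresholds satisfies*
$$P\ \ge\ p_\rho m+\frac{W-w_\rho m}{\lambda_\rho}-O(\sqrt{nm}),\tag{4}$$
*where the implied constant depends only on $\alpha$ and $\rho$. Moreover, there are connected regular graphs, of degree tending to infinity, with $P=(p_\rho+o(1))m$ and $W=(w_\rho+o(1))m$.*

**Proof.** Put $y=\gamma/(1-\alpha)$ and $z=\rho/(1-\alpha)$. We first find an ordering with
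$$\sum_v(f(v)-y\kappa(v))^+\le P-(2\alpha-1)^+m+O(n).\tag{5}$$
If $\alpha\le1/2$, then $y=1$ and an optimal ordering will do.

If $\alpha>1/2$, take the reverse of an optimal ordering. By Proposition 1(3), it satisfies $\sum_v(f(v)-t(v))^+\le P-(2\alpha-1)m$. Since $\kappa(v)=\lfloor(1-\alpha)d(v)\rfloor$, we have $y\kappa(v)\ge\alpha d(v)-y\ge t(v)-1-y$. This gives (5).

Run Round$(U,y,z)$ on this ordering with $U=\{v:\kappa(v)\ge2\}$. By Lemma 1 and Proposition 1(2), the set $S\cup(V\setminus U)$ is a target set. Vertices outside $U$ have degree less than $2/(1-\alpha)$, so they cost $O(n)$ in total. For $v\in U$ we have
$$t(v)\le\frac{\alpha}{1-\alpha}\kappa(v)+O(1),\qquad\kappa(v)-1\ge\frac{(1-\alpha)d(v)}3.$$
Also $\sum_v\kappa(v)\le2(1-\alpha)m$ and $n\le\sum_v\sqrt{d(v)}\le\sqrt{2nm}$. Hence (3) and (5) give
$$\begin{aligned}
W&\le\frac\alpha{1-\alpha}\sum_{v\in U}\kappa(v)\Pr[v\in S]+O(n)\\
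&\le2\alpha\left(1-\frac{2(1-\alpha)}{\rho+\gamma}\right)m+\lambda_\rho\big(P-(2\alpha-1)^+m\big)+O(\sqrt{nm})\\
&=w_\rho m+\lambda_\rho(P-p_\rho m)+O(\sqrt{nm}).
\end{aligned}$$
The last step uses $\frac2{\rho+\gamma}-\frac{\rho-\gamma}{\rho(\rho+\gamma)}=\frac1\rho$. This proves (4).

For the second claim take $H(r,k,r)$ with $k=\lceil(2\rho-1)r\rceil-1$, and let $r\to\infty$. The threshold is $r+e$ with $e=(2\alpha-1)r+O(1)$. Since $\rho>\gamma$, we have $|e|\le k<r$ for large $r$. Here $m=(2\rho+o(1))r^3$, so Lemma 2 gives
$$\frac Wm\ge w_\rho-o(1),\qquad\frac Pm\le\frac{(\rho+\alpha-1)^2+(1-\rho)(2\alpha-1)^+}{\rho}+o(1)=p_\rho+o(1).$$
By (4), both estimates are asymptotic equalities. ∎

**Corollary 1.** *Fix $1/2<\alpha<1$. Every graph with $\alpha$-proportional thresholds has $W/P\le g(\alpha)+O(\sqrt{n/m})$. There are connected regular graphs, of degree tending to infinity, on which $W/P\to g(\alpha)$.*

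**Proof.** Let $\zeta=\sqrt{\alpha(2\alpha-1)}$ and $\rho=1-\alpha+\zeta$. Since $2\alpha-1<\zeta<\alpha$, we have $\alpha<\rho<1$. Expanding gives
$$\rho w_\rho=2\alpha\zeta,\qquad\rho p_\rho=\zeta(2\zeta-2\alpha+1),\qquad\rho^2-\alpha^2=(1-\alpha)(2\zeta-2\alpha+1).$$
Thus $w_\rho/p_\rho=\lambda_\rho=g(\alpha)$, and (4) becomes $W\le g(\alpha)P+O(\sqrt{nm})$. Divide by $P\ge(2\alpha-1)m$. The graphs of Theorem 1 attain the limit. ∎

### 4.2 Majority thresholds and above

In the next two lemmas we assume only that $t(v)\ge d(v)/2$ for all $v$. The first combines the cutwidth observation of [8] with the usual degree bound for linear arrangements.

**Lemma 3.** *$\sum_vd(v)^2\le16nP$.*

**Proof.** Take an optimal ordering and a prefix $A$ of it. Then
$$P\ge\sum_{v\in A}\left(\frac{d(v)}2-b(v)\right),$$
and the right side is half the number of edges leaving $A$.

Define the length of an edge as the difference between the positions of its endpoints. Summing over all prefixes shows that the total length of the edges is at most $2nP$.

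At most two edges at a vertex $v$ have any given length. So the edges at $v$ have total length at least $\sum_{i=1}^{d(v)}i/2\ge d(v)^2/4$. Each edge has two endpoints, and therefore $\sum_vd(v)^2/4\le4nP$. ∎

**Lemma 4.** *For all $\theta\ge0$ and $\varepsilon>0$,*
$$W\le\left(4+\theta+\frac1\varepsilon\right)P+\varepsilon\sum_{v:\,d(v)>\theta}d(v).$$

**Proof.** Take an optimal ordering and put $s(v)=(f(v)-\kappa(v))^+$, so that $\sum_vs(v)=P$. Call $v$ *light* if $d(v)\le\theta$. Let $U$ consist of the vertices that are not light and have $t(v)\le2d(v)/3$. We choose three sets.

- $S_0$ consists of the vertices with $t(v)>2d(v)/3$. These satisfy $t(v)\le4(t(v)-d(v)/2)$. By Proposition 1(3), $S_0$ costs at most $4P$.

- $S_1$ contains each light vertex $v$ with $s(v)>0$. For each $v\in U$, it also contains $s(v)$ later light neighbors of $v$, or all of them if there are fewer. It consists of at most $P$ light vertices, so it costs at most $\theta P$.

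- $S_2$ is the output of Round$(U,1,1+2\varepsilon)$. For $v\in U$ we have $1\le t(v)\le2\kappa(v)$, and Lemma 1 gives $\Pr[v\in S_2]\le\varepsilon+s(v)/(2\varepsilon\kappa(v))$. The expected cost of $S_2$ is at most $\varepsilon\sum_{v\in U}d(v)+P/\varepsilon$.

We check Proposition 1(2) for $S=S_0\cup S_1\cup S_2$. Let $v\notin S$. If $v$ is light, then $s(v)=0$, so $f(v)\le\kappa(v)$.

Otherwise $v\in U$. If $v$ has at least $s(v)$ later light neighbors, then at most $f(v)-s(v)\le\kappa(v)$ of its later neighbors lie outside $S_1$. If it has fewer, all its later neighbors outside $S$ lie in $U\setminus S_2$. By Lemma 1 there are at most $\kappa(v)$ of these. ∎

**Theorem 2.**

1. *If $t(v)\ge d(v)/2$ for all $v$, then $W\le7\sqrt{mP}$ and $W\le12n^{1/3}P$.*
2. *If $t(v)>d(v)/2$ for all $v$, then $W\le12n^{1/4}P$.*
3. *If $t(v)\ge\alpha d(v)$ for all $v$, where $\alpha>1/2$, then $W\le7(2\alpha-1)^{-1/2}P$.*

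**Proof.** Lemma 4 with $\theta=0$ and $\varepsilon=\sqrt{P/(2m)}$ gives $W\le4P+2\sqrt{2mP}$. As $P\le m$, this is at most $7\sqrt{mP}$.

For $\theta>0$, Lemma 3 gives $\sum_{d(v)>\theta}d(v)\le16nP/\theta$. Taking $\theta=1/\varepsilon=2n^{1/3}$ in Lemma 4, we get $W\le(4+8n^{1/3})P$. This proves part 1.

In part 2, Proposition 1(3) gives $P\ge n/2$. Lemma 3 and the Cauchy–Schwarz inequality give $m\le2n\sqrt P$. Hence $m/P\le2\sqrt{2n}$, and $W/P\le7\sqrt{m/P}\le12n^{1/4}$.

In part 3 use $P\ge(2\alpha-1)m$ in the same way. ∎

The three bounds on $W/P$ are tight up to constant factors, even on connected regular graphs.

**Theorem 3.** *We have $R(n,1/2)=\Theta(n^{1/3})$. Uniformly for $1/2<\alpha\le1$, we have $R(n,\alpha)=\Theta(\min\{n^{1/4},(2\alpha-1)^{-1/2}\})$.*

**Proof.** Theorem 2 gives the upper bounds. For the lower bounds we may assume that the integers $r$ and $k$ chosen by rounding below are at least $2$, since otherwise $R\ge1$ suffices.

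For $\alpha=1/2$, let $r=\lfloor(n/2)^{1/3}\rfloor$. The necklace $H(r,1,r^2)$ has $r^2(r+2)\le n$ vertices. Lemma 2 with $e=0$ gives $W\ge r^3$ and $P\le2r^2$. So $W/P\ge r/2$.

For $\alpha>1/2$, let $k=\lfloor\min\{(n/2)^{1/4},(2\alpha-1)^{-1/2}\}\rfloor$ and $r=k^2$. The necklace $H(r,k,r)$ has at most $2r^2\le n$ vertices. Since $0<(2\alpha-1)r\le1$, its threshold is $r+1$. Lemma 2 with $e=1$ gives
$$W\ge r^2k,\qquad P\le r\left[\frac{k^2+k+2}2+r\right]+r^2\le3r^2.$$
So $W/P\ge k/3$. ∎

### 4.3 Below majority

When $\alpha<1/2$, a cascade started at constant cost can reach vertices of linear degree. We place in its way a clique that lacks exactly one unit of influence.

**Theorem 4.** *For every fixed $0<\alpha<1/2$, we have $R(n,\alpha)=\Theta(n)$.*

**Proof.** The upper bound follows from (1). For the lower bound put
$$\eta=1-2\alpha,\qquad N=\lfloor n/2\rfloor,\qquad D=\lfloor\eta N/2\rfloor,\qquad a=\lceil\alpha D\rceil-1,$$
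and let $n$ be large enough that $a\ge1$.

On the vertices $1,\dots,N$, join $i<j$ whenever $j-1<(1+\eta)i$. Add a clique $Q$ of $D+1-a$ new vertices, and join each of them to the last $a$ old vertices. The graph is connected and has at most $n$ vertices.

Each vertex of $Q$ has degree $D$, threshold $a+1$, and only $a$ neighbors outside $Q$. So every target set meets $Q$, and $W\ge\alpha D$.

Now list $1,\dots,N$ and then $Q$. The first vertex of $Q$ costs $1$, and the others cost nothing. Every old vertex $j$ satisfies
$$b(j)\ge\frac{\eta(j-1)}{1+\eta},\qquad f(j)\le\eta j+1.$$
For the last $a$ old vertices, the second inequality holds because $j\ge N/2$ and $f(j)\le D\le\eta j$. Since $1+\eta=2(1-\alpha)$,
$$b(j)-\alpha d(j)=(1-\alpha)b(j)-\alpha f(j)\ge\frac{\eta^2j-1}2.$$
Thus every old vertex costs at most $1$, and those with $j\ge\eta^{-2}$ cost nothing. Hence $P\le\eta^{-2}+1$, while $W=\Omega(n)$. ∎

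## 5 How Far the Degree Bounds Can Be Lowered

From now on the thresholds are arbitrary. The TPI algorithm of [4] selects vertices according to
$$a(v)=\frac{t(v)(t(v)+1)}{d(v)(d(v)+1)},$$
and its guarantee can be written as $B=\sum_{uv\in E}\frac{a(u)+a(v)}2$. We prove a bound that allows the arithmetic mean to be replaced by the geometric mean, and then give matching examples.

### 5.1 The algorithm

For integers $1\le k\le p$ and $1\le l\le q$, define
$$\phi_0(k,p;l,q)=\frac{kl}{pq},\qquad\phi_1(k,p;l,q)=\frac{kl}{pq}+\frac{\min\{k/p,\,l/q\}-kl/(pq)}{\max\{p,q\}+1}.$$
Mark the edges of the input graph that lie in a triangle. The *weight* of an edge $uv$ is $\phi_1(t(u),d(u);t(v),d(v))$ if it is marked, and $\phi_0(t(u),d(u);t(v),d(v))$ otherwise. Let $\Phi$ be the total weight. Call $v$ *tight* if $t(v)=d(v)$.

We follow the deletion scheme of [4] with a different selection rule. Degrees, thresholds and weights refer to the current graph, while the marks stay fixed.

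> **Algorithm 2: Edge-TPI$(G)$**
>
> **Input:** A graph $G$ with thresholds $t$.
> **Output:** A target vector $\mathbf s$.
>
> Set $\mathbf s=0$. While $G$ is nonempty:
>
> 1. *Case 1:* If there is a tight vertex, let $v$ be one. *Case 2:* Otherwise, let $v$ minimize $\Phi(G-v)$.
> 2. For each tight neighbor $u$ of $v$, increase $s(u)$ by $1$ and decrease $t(u)$ by $1$.
> 3. Delete $v$, and then delete all isolated vertices.

**Example 2.** On a star with all thresholds equal to $1$, we have $\Phi=\Pi=P=1$, whereas $B>(n-1)/2$.

**Lemma 5.** *Let $\phi$ be $\phi_0$ or $\phi_1$. Fix $k,l$ and write $\phi(p,q)$ for $\phi(k,p;l,q)$.*

1. *If $l=q$, then $\phi(p,q)=k/p$.*
2. *If $k<p$, then $\phi(p-1,q)-\phi(p,q)\le\frac{k}{p(p-1)}$.*
3. *Let $k<p$, $l<q$ and $0\le\tau\le\min\{p,q\}-1$, with $\tau=0$ if $\phi=\phi_0$. Then*
$$\tau\,\phi(p-1,q-1)+(p-1-\tau)\,\phi(p-1,q)+(q-1-\tau)\,\phi(p,q-1)\le(p+q-\tau)\,\phi(p,q).\tag{6}$$

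**Proof.** Part 1, and all three statements for $\phi_0$, follow by substitution. Let $\phi=\phi_1$.

For part 2 put $x=l/q$. If $p\le q$, decreasing $p$ does not change $\max\{p,q\}$. Then $\phi$ is a fixed convex combination of $xk/p$ and $\min\{k/p,x\}$, and each grows by at most $\frac k{p(p-1)}$. If $p>q$, then
$$\begin{aligned}
\phi(p-1,q)-\phi(p,q)&=\frac{kx+\min\{k/(p-1),x\}}p-\frac{kx+\min\{k/p,x\}}{p+1}\\
&\le\frac{k+k/p}{p(p+1)}+\frac k{p^2(p-1)}=\frac k{p(p-1)}.
\end{aligned}$$

For part 3 we may assume $p\le q$ by symmetry. Since (6) is linear in $\tau$, it suffices to treat $\tau=0$ and $\tau=p-1$. Whenever the first degree is at most the second,
$$\phi=\min\{(kl+k)h_1,\ kl\,h_1+l\,h_2\},\qquad h_1=\frac1{p(q+1)},\quad h_2=\frac1{q(q+1)}.$$
The function $h_2$ satisfies (6) with equality. For $h_1$, the left side of (6) equals $(p+q-1/q)h_1$ when $\tau=0$, and $(q+1)h_1$ when $\tau=p-1$. So $h_1$ satisfies (6) too.

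Inequality (6) is preserved by nonnegative combinations and by minima. This proves it for $\phi$ when $p<q$. It also proves it when $p=q$ and $\tau=p-1$, because $\phi(p,q-1)$ then has coefficient $0$.

Finally let $p=q$ and $\tau=0$. Decreasing one degree leaves the maximum unchanged, so it multiplies $\phi$ by at most $p/(p-1)$. The left side of (6) is therefore at most $2p\,\phi(p,p)$. ∎

**Theorem 5.** *Edge-TPI$(G)$ runs in polynomial time and returns a target vector of cost at most $\Phi$. If $G$ is triangle-free, then $\Phi=\Pi$. For every $G$,*
$$\Phi\le\Pi+\frac n8\qquad\text{and}\qquad\Phi\le\sum_{uv\in E}\sqrt{a(u)a(v)}\le B.$$

**Proof.** There are at most $n$ iterations, and each takes polynomial time. Each preserves $1\le t\le d$ on the remaining vertices. A vertex that becomes isolated was tight, so it leaves with threshold $0$. Thus every vertex has threshold at most its degree when it is deleted. Listing the vertices in reverse order of deletion shows that $\mathbf s$ is a target vector.

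We show that in each iteration $\Phi$ falls by at least the amount paid.

*Case 1.* By Lemma 5(1), removing an edge $uv$ lowers $\Phi$ by $t(u)/d(u)$. Update the neighbors $u$ of $v$ one at a time.

- If $u$ is tight, this decrease equals $1$ and covers the payment to $u$. The vertex $u$ stays tight or becomes isolated. By Lemma 5(1), the update does not change the weights of its other edges.
- If $u$ is not tight, nothing is paid. By Lemma 5(2), its other $d(u)-1$ edges gain at most $t(u)/d(u)$ in total.

*Case 2.* Nothing is paid. Consider an edge whose endpoints have degrees $p,q$ and have $\tau$ common neighbors; if the edge is unmarked, then $\tau=0$. Its contribution to $\sum_v(\Phi(G-v)-\Phi(G))$ is the left side of (6) minus the right side. The sum is therefore nonpositive, so the chosen vertex does not increase $\Phi$.

It remains to compare the bounds. Put $x_v=t(v)/d(v)$, and consider an edge $uv$ with $x_u\le x_v$. Its weight exceeds $x_ux_v$ by at most
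$$\frac{x_u(1-x_v)}{\max\{d(u),d(v)\}+1}.\tag{7}$$
This is at most $\frac18\big(\frac1{d(u)}+\frac1{d(v)}\big)$, and summing gives $\Phi\le\Pi+n/8$.

Put $\sigma_v=\sqrt{x_v(1-x_v)/(d(v)+1)}$, so that $a(v)=x_v^2+\sigma_v^2$. The quantity (7) is at most $\sigma_u\sigma_v$. Hence the weight of $uv$ is at most
$$x_ux_v+\sigma_u\sigma_v\le\sqrt{a(u)a(v)}\le\frac{a(u)+a(v)}2.\qquad∎$$

### 5.2 Matching examples

**Theorem 6.** *Let $\psi$ be symmetric in its two pairs of arguments. Suppose that*
$$P\le\sum_{uv\in E}\psi(t(u),d(u);t(v),d(v))$$
*for all complete bipartite graphs and all thresholds. Then $\psi(k,p;l,q)\ge kl/(pq)$ for all $1\le k\le p$ and $1\le l\le q$.*

**Proof.** Take the complete bipartite graph whose first side has $q$ vertices of degree $p$ and threshold $k$, and whose second side has $p$ vertices of degree $q$ and threshold $l$.

Follow any ordering, and let $i$ and $j$ count the vertices listed so far from the first and second side. The quantity $(l-i)^+(k-j)^+$ starts at $kl$ and ends at $0$. A vertex of the first side costs $(k-j)^+$ and lowers this quantity by at most that amount. The same holds for a vertex of the second side, which costs $(l-i)^+$. Hence $kl\le P\le pq\,\psi(k,p;l,q)$. ∎

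Thus $\Pi$ is, term by term, the smallest bound of this form for triangle-free graphs. Letting $p,q\to\infty$ also shows that the geometric mean is the smallest continuous function of $a(u)$ and $a(v)$ that can be used in Theorem 5. The constant $1/8$ cannot be reduced either: the clique $K_{2r+1}$ with all thresholds equal to $r$ has $P=r(r+1)/2=\Pi+(n-1)/8$.

The WTSS bound behaves differently. The WTSS algorithm of [4] selects vertices according to $h(v)=\frac{c(v)t(v)}{d(v)(d(v)+1)}$, and its guarantee in (2) equals $\sum_{uv\in E}(h(u)+h(v))$.

**Proposition 2.** *Let $\psi$ be a symmetric function such that every WTSS instance has a target set of cost at most $\sum_{uv\in E}\psi(h(u),h(v))$. Then $\psi(x,y)\ge x+y$ for all positive rationals $x,y$.*

**Proof.** Let $q$ be a common multiple of the denominators of $x$ and $y$. Take two sides, each consisting of $q$ disjoint copies of $K_q$, and add all edges between the sides. The graph is regular of degree $d=q^2+q-1$. Set every threshold to $d$. Use cost $x(d+1)$ on one side and $y(d+1)$ on the other, so that $h$ takes the values $x$ and $y$.

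By Proposition 1(2), a target set omits at most one vertex from each copy of $K_q$. It therefore costs at least $(x+y)(q^4-q^2)$. The assumed bound equals $q^4\psi(x,y)+O(q^3)$. Letting $q\to\infty$ completes the proof. ∎
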